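\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\ER{\mathrm{ER}}
\def\ET{\mathrm{ET}}
\def\dd{\mathrm{d}}
\newcommand\bit[1]{\textit{\textbf{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Collective Decision-Making under Nonlinear Influence:\\ The Speed-Accuracy Tradeoff at Large Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ identical drift diffusion decision-makers who influence one another reciprocally, with weights that do not increase as their evidence diverges, and who keep communicating after they decide. The model covers the Laplacian flow, saturating influence, and Lipschitz bounded confidence rules. We show that, in the free response paradigm with large thresholds, the logarithm of each individual's error rate is determined up to an absolute factor by a static minimum energy problem on the network. For monotone rules, in which influence is nondecreasing in the disagreement, the ratio of our upper and lower estimates tends to $25/16$, uniformly over all networks and all such rules, once the product of drift rate and threshold is large compared with $\log n$. For non-monotone rules the ratio is $25/8$, under an additional lower bound on the energy.

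For a fixed network, a monotone rule, and thresholds tending to infinity, we deduce a max-flow min-cut law. An individual's effective group size lies between the maximum flow of evidence that the network can carry to her and $4/3$ times that flow, and it equals the flow for the worst placed individual. She is asymptotically optimal if and only if she could, by ceasing to update, reduce everyone's long-run rate of evidence growth to zero. Under bounded confidence, the effective group size on every fixed network tends to one.
\end{abstract}

\section{Introduction}

A group that pools its evidence can decide faster and more reliably than any of its members. A basic question in collective cognition is how much of this advantage reaches a given individual when evidence is pooled only through local social influence.

Srivastava and Leonard~\cite{SL} studied this question for two alternative choice tasks. In their coupled drift diffusion model (DDM), taken from~\cite{PSL}, individuals accumulate noisy evidence, average it with their neighbors through the Laplacian flow, and decide on reaching a threshold. Their analysis indicates that at large thresholds every member of a connected group behaves like a fusion center, and that her location enters through a threshold correction governed by information centrality. They left open the analysis of other communication models, and named bounded confidence among them.

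The Laplacian flow makes a strong behavioral assumption: the further two individuals disagree, the harder they pull on each other, without limit. If influence saturates, or vanishes beyond a confidence range~\cite{HK}, this assumption fails for exactly the large disagreements that can produce a rare error. The evidence is then no longer Gaussian, and the spectral decomposition used in~\cite{SL} is unavailable.

Related results in distributed detection mainly concern linear updates. The asymptotic optimality of running consensus is established in~\cite{BMMW}. Consensus-based sequential tests are analyzed in~\cite{SK,LW}, and Li and Wang~\cite{LW} prove that, on a fixed network, the excess decision time over the centralized test stays bounded. Carpentiero \emph{et al.}~\cite{CSMS} identify the constant factor that every decentralized strategy loses in the error probability at a prescribed large time. Quantized consensus on a fixed batch of observations is treated in~\cite{ZC}. Minimum cuts arise for linear updates over randomly failing links, where they measure the probability of a long disconnection~\cite{Baj}. They also arise in noise-free total variation consensus with stubborn agents~\cite{BBJ}. We are not aware of an earlier characterization of free response error rates under saturating or bounded confidence influence.

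A second relevant literature concerns random surfaces, because our model is the Langevin dynamics of a gradient interface on a graph. For equilibrium tail estimates on lattices, see~\cite{MP} for convex potentials and~\cite{Vel} for surfaces above a wall. Here we need first passage estimates out of equilibrium, on arbitrary graphs, and for potentials that need not be convex.

We work with identical individuals of drift rate $\beta$, threshold $\eta$, and reciprocal Lipschitz influence whose weights do not increase with disagreement. As in~\cite{SL}, communication continues after a decision. We make four contributions.

First, we prove an energy law (Theorem~\ref{thm:energy}). Let $J_k(\eta)$ be the least work needed to hold individual $k$ at the wrong threshold, counting the work against the drift of everyone who is dragged along and the work stored in the links. For monotone influence,
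\[
(2-o(1))\,J_k(\eta)\le \log\frac1{\ER_k}\le \Big(\frac{25}{8}+o(1)\Big)J_k(\eta),
\qquad \ET_k=(1+o(1))\frac{\eta}{\beta},
\]
as $\beta\eta/\log n\to\infty$. Here $\ER_k$ is the error rate and $\ET_k$ is the expected decision time. The error terms do not depend on the topology, the spectral gap, or the strength and shape of the influence. For non-monotone influence the same law holds with $1$ in place of $2$, under the additional condition~\eqref{eq:B} below.

Second, for a fixed network with monotone influence and $\eta\to\infty$, we show that the effective group size of an individual is a maximum flow, up to a factor $4/3$ in general and exactly for the worst placed individual. We also obtain a necessary and sufficient cut condition for asymptotic optimality (Theorem~\ref{thm:flow}). Under saturation, location can therefore matter at leading order, and the individual of highest information centrality can be the least accurate.

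Third, in the same setting, we show that this maximum flow is exactly the amount of evidence growth that the group loses if the individual stops updating (Theorem~\ref{thm:stubborn}).

Fourth, we show that on a fixed network bounded confidence removes the entire leading order benefit of the group as $\eta\to\infty$, and we evaluate the energy that governs the crossover (Proposition~\ref{prop:bc}).

Section~\ref{sec:models} defines the model, and Section~\ref{sec:prop} collects its basic properties. The energy law is proved in Section~\ref{sec:free} and applied in Section~\ref{sec:size}. Section~\ref{sec:ill} gives two illustrations, and Section~\ref{sec:concl} concludes.

\section{Decision-Making Models}\label{sec:models}

We first recall the centralized benchmark and then define the nonlinear model and its performance measures. We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, $\ell^1$, and maximum norms, and $u^{\pm}=\max\{\pm u,0\}$. Scalar functions and inequalities act on vectors entrywise.

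\subsection{The centralized DDM}
An isolated individual accumulates evidence $\beta t+W(t)$, where $W$ is a standard Wiener process, and decides when it reaches $\pm\eta$. By symmetry we take $\beta>0$, so that reaching $-\eta$ first is an error. A fusion center that averages $n$ independent streams performs the optimal sequential test, with~\cite{Bog,SL}
\begin{equation}\label{eq:central}
\ER=\frac{1}{1+e^{2n\beta\eta}},\qquad \ET=\frac{\eta}{\beta}\tanh(n\beta\eta).
\end{equation}

\subsection{The nonlinear coupled DDM}
Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $W_1,\dots,W_n$ be independent standard Wiener processes. The evidence of individual $i$ obeys
\begin{equation}\label{eq:model}
\dd x_i=\Big(\beta+\sum_{j\ne i}\phi_{ij}(x_j-x_i)\Big)\dd t+\dd W_i,\qquad x_i(0)=0.
\end{equation}

\begin{assumption}[\bit{Influence rules}]\label{as:rule}
Each $\phi_{ij}=\phi_{ji}$ is Lipschitz and has the form $\phi_{ij}(d)=w_{ij}(|d|)\,d$, where the weight $w_{ij}$ is nonnegative and nonincreasing. The rule is called \emph{monotone} if, in addition, every $\phi_{ij}$ is nondecreasing.
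\end{assumption}

\begin{assumption}[\bit{Communication after a decision}]\label{as:persist}
As in~\cite{SL}, equation~\eqref{eq:model} holds for all time, whether or not some individuals have decided.
\end{assumption}

Both assumptions are in force throughout. An absent link has $\phi_{ij}=0$, and the network need not be connected. The linear rule $\phi_{ij}(d)=a_{ij}d$ gives the coupled DDM of~\cite{SL}. Clipped linear rules and $c_{ij}\tanh(d/\rho)$ are monotone. A \emph{bounded confidence} rule has $w_{ij}(d)=0$ for $d\ge\rho$, with a Lipschitz transition that may be arbitrarily steep.

The decision time at node $k$ is $T_k=\inf\{t:|x_k(t)|=\eta\}$. We set $\ET_k=\expt[T_k]$ and $\ER_k=\prob(x_k(T_k)=-\eta)$. By Assumption~\ref{as:persist}, these do not depend on the thresholds of the others.

\begin{definition}[\bit{Effective group size}]
The effective group size at node $k$ is
\[
N_k(\eta)=\frac{\log(1/\ER_k)}{2\beta^2\,\ET_k}.
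\]
Node $k$ is \emph{asymptotically optimal} if $N_k(\eta)\to n$ as $\eta\to\infty$.
\end{definition}

By~\eqref{eq:central}, $N_k$ is, to leading order, the number of streams that a fusion center needs in order to match both the speed and the accuracy of node $k$.

Define the disagreement potential
\[
U(y)=\sum_{i<j}\Phi_{ij}(y_i-y_j),\qquad \Phi_{ij}(d)=\int_0^{|d|}\phi_{ij}(u)\,\dd u .
\]
It is even and invariant under adding a multiple of the all-ones vector $\one$, and the drift in~\eqref{eq:model} is $\beta\one-\nabla U(x)$. Let $\Lambda$ be the Lipschitz constant of $\nabla U$.

\begin{definition}[\bit{Error energy}]
The error energy at node $k$ is
\begin{equation}\label{eq:J}
J_k(\eta)=\min\{H(z): z\ge0,\ z_k=\eta\},\qquad H(z)=\beta|z|_1+U(z).
\end{equation}
\end{definition}

The entry $z_i$ is the distance by which individual $i$ is displaced toward the wrong alternative. For a monotone rule, \eqref{eq:J} is a convex program.

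\section{Properties of the Nonlinear Coupled DDM}\label{sec:prop}

This section develops the estimates that replace the Gaussian calculations of the linear theory. The change of variables $x(t)\mapsto\beta x(t/\beta^2)$ replaces $(\beta,\eta,\Lambda)$ by $(1,\beta\eta,\Lambda/\beta^2)$ and $\phi_{ij}(d)$ by $\phi_{ij}(d/\beta)/\beta$. It preserves $\ER_k$, $N_k$, and $J_k$. \emph{In all lemmas and proofs we therefore take $\beta=1$.} We also fix $\eps\in(0,1/10]$.

\subsection{The potential and the error energy}

\begin{lemma}[\bit{Elementary inequalities}]\label{lem:elem}
The following hold for every rule.
\begin{enumerate}
\item If $h:\real\to\real$ is nondecreasing, then $h(y)\cdot\nabla U(y)\ge0$. If $g:\real\to\real$ is $1$-Lipschitz, then $U(g(y))\le U(y)$.
\item $U(\lambda y)\le\lambda^2U(y)$ for $\lambda\ge1$, and $U(y+a)+U(y-a)\le2U(y)+2U(a)$.
\item Problem~\eqref{eq:J} has a minimizer in $[0,\eta]^n$, and $H(z)\ge J_k(\eta)$ whenever $z\ge0$ and $z_k\ge\eta$. Moreover, for $u\ge0$ and $\lambda\ge1$,
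\[
\eta\le J_k(\eta)\le n\eta,\qquad J_k(\eta+u)\ge J_k(\eta)+u,\qquad J_k(\lambda\eta)\le\lambda^2J_k(\eta).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By reciprocity, $h(y)\cdot\nabla U(y)=\sum_{i<j}(h(y_i)-h(y_j))\phi_{ij}(y_i-y_j)\ge0$. Each $\Phi_{ij}(d)$ is nondecreasing in $|d|$, which gives the rest of the first statement.

The function $G(s)=\Phi_{ij}(\sqrt s)$ has derivative $w_{ij}(\sqrt s)/2$, so it is concave with $G(0)=0$. Hence $G(\lambda^2s)\le\lambda^2G(s)$ and
\[
G((u+v)^2)+G((u-v)^2)\le2G(u^2+v^2)\le2G(u^2)+2G(v^2),
\]
which gives the second statement. For the third, apply the first two to $\min\{z,\eta\}$, $(z-u)^+$, and $\lambda z$, and test~\eqref{eq:J} with $\eta\one$.
\end{IEEEproof}

\subsection{Auxiliary diffusions}
Let $B=-W$. The \emph{lag} $Y(t)=t\one-x(t)$ satisfies $\dd Y=-\nabla U(Y)\dd t+\dd B$ with $Y(0)=0$.

For nonempty $S\subseteq V$, let $\real^S$ be the space of vectors that vanish off $S$. The \emph{pinned process} $Y^S$ takes values in $\real^S$ and satisfies $\dd Y^S_i=-\partial_iU(Y^S)\dd t+\dd B_i$ for $i\in S$. It is conservative and reversible with respect to the possibly infinite measure $\nu(\dd y)=e^{-2U(y)}\dd y$ on $\real^S$. We write $\prob_a$ for its law from $a$. Thus $Y$ is $Y^V$ started at $0$.

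The \emph{reflected process} $Z$ on $\real^n_{\ge0}$ satisfies
\[
\dd Z=-\big((1-\eps)\one+\nabla U(Z)\big)\dd t+\dd B+\dd\xi,
\]
where $\xi_i$ is nondecreasing and grows only when $Z_i=0$; see~\cite{Tan}. It is reversible with respect to the probability measure $\pi$ whose density is proportional to $e^{-2H_\eps}$, where $H_\eps(z)=(1-\eps)|z|_1+U(z)$. We start it from $\pi$, independently of $B$.

\begin{lemma}[\bit{Excursion bound}]\label{lem:exc}
Let $X$ be a pinned process, possibly with an additional drift $-\lambda(s)X$, where $\lambda\ge0$ is bounded. If $X(0)\ge-r\one$ with $r\ge0$, then for $h,t>0$,
\[
\prob\Big(\min_{i,\,s\le t}X_i(s)\le-r-h\Big)\le2n\,e^{-h^2/(2t)}.
\]
The same statement holds with $X$ replaced by $-X$.
\end{lemma}
\begin{IEEEproof}
Let $f(u)=\cosh(\theta u^-)$ with $\theta>0$. Then $f'$ is locally Lipschitz and nondecreasing, $f'(0)=0$, $uf'(u)\ge0$, and $f''\le\theta^2f$ almost everywhere. Pinned coordinates contribute nothing to $f'(X)\cdot\nabla U(X)$. It\^o's formula and Lemma~\ref{lem:elem} therefore show that $e^{-\theta^2s/2}\sum_if(X_i(s))$ is a nonnegative supermartingale. The probability is at most $ne^{\theta^2t/2}\cosh(\theta r)/\cosh(\theta(r+h))\le2ne^{\theta^2t/2-\theta h}$. Take $\theta=h/t$. The last assertion holds because $U$ is even.
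\end{IEEEproof}

\begin{lemma}[\bit{Hitting bound in equilibrium}]\label{lem:hit}
Let $(X,\varrho)$ be $(Z,\pi)$ with $K\subseteq\real^n_{\ge0}$ closed, or $(Y^V,\nu)$ with $K$ compact. For $r,t>0$,
\[
\int\prob_a(X\text{ visits }K\text{ by time }t)\,\varrho(\dd a)\le\big(1+3\sqrt t/r\big)^2\,\varrho\big(\mathrm{dist}(\cdot,K)\le r\big).
\]
\end{lemma}
\begin{IEEEproof}
We use the Lyons--Zheng decomposition~\cite[Section~5.7]{FOT}. For a conservative symmetric diffusion with Dirichlet form $\frac12\int|\nabla f|^2\dd\varrho$, and continuous $f$ in its domain, it states that
\[
f(X_s)=f(X_0)+\tfrac12\mathcal M_s-\tfrac12(\widehat{\mathcal M}_t-\widehat{\mathcal M}_{t-s}),\qquad 0\le s\le t.
\]
Here $X_0$ has distribution $\varrho$, $\mathcal M$ is a martingale with $\|\mathcal M_t\|_2^2=t\int|\nabla f|^2\dd\varrho$, and $\widehat{\mathcal M}$ is $\mathcal M$ evaluated on the reversed path. Doob's inequality gives $\|\sup_{s\le t}|f(X_s)|\|_2\le\|f\|_2+3\sqrt t\,\|\nabla f\|_2$. Take $f=(1-\mathrm{dist}(\cdot,K)/r)^+$.
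\end{IEEEproof}

The next lemma is a coupling by change of measure, in the manner of~\cite{ATW}. Set $r_0=\sqrt{\eps/(1+\Lambda)}$.

\begin{lemma}[\bit{Change of initial condition}]\label{lem:start}
Let $Y^V$ start at $a$ with $|a|\le r_0$. There is a process $\widetilde Y$ with $|\widetilde Y-Y^V|\le r_0$ at all times such that, for every measurable set $G$ of paths,
\[
\prob(Y\in G)\le e^2\,\prob(\widetilde Y\in G)^{1-\eps},\qquad
\prob(\widetilde Y\in G)\le e^2\,\prob(Y\in G)^{1-\eps}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\widetilde Y(s)=Y^V(s)-(1-(1+\Lambda)s)^+a$. It starts at $0$ and solves the equation of $Y$ with an additional drift $u$. This drift vanishes after time $1/(1+\Lambda)$ and satisfies $|u|\le2(1+\Lambda)r_0$, so $\int|u|^2\dd s\le4\eps$. By Girsanov's theorem, the density of either law with respect to the other has $q$-th moment at most $e^{2\eps q(q-1)}$. Apply H\"older's inequality with $q=1/\eps$.
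\end{IEEEproof}

\subsection{Monotone rules}

\begin{lemma}[\bit{Comparison and positive correlation}]\label{lem:mono}
The following hold for a monotone rule.
\begin{enumerate}
\item Let the coordinates $i\in S$ of two processes $X$ and $X'$ satisfy $\dd X_i=(b-\partial_iU(X))\dd s+\dd B_i$ with the same constant $b$ and the same $B$. The equation of $X'_i$ may contain an additional continuous nondecreasing term. If $X(0)\le X'(0)$, and $X_j\le X'_j$ on $[0,t]$ for $j\notin S$, then $X\le X'$ on $[0,t]$.
\item Let $\zeta$ be either $Y^S_k(t)$, with a deterministic initial condition, or $\sum_{i\in S}B_i(t)$. For all $u,u'$, the events $\{\zeta\ge u\}$ and $\{\min_{j,\,s\le t}Y_j(s)\ge u'\}$ are nonnegatively correlated.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $p=(X-X')^+$, which vanishes off $S$. The noise cancels, so pathwise
\[
\dd|p|^2\le-2\sum_{i<j}(p_i-p_j)\big(\phi_{ij}(X_i-X_j)-\phi_{ij}(X'_i-X'_j)\big)\dd s\le0 .
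\]
This proves the first statement.

For a small time step, the Euler schemes for $Y$ and $Y^S$ are nondecreasing functions of the independent increments of $B$. Bounded nondecreasing functions of independent random variables are nonnegatively correlated~\cite{EPW}. Letting the step tend to zero gives this inequality for bounded continuous nondecreasing functions of $\zeta$ and of the minimum. Indicators of closed half-lines are monotone limits of such functions.
\end{IEEEproof}

\section{The Energy Law: Free Response Paradigm}\label{sec:free}

We bound the error rate from above and from below, and then combine the bounds. For a large constant $M$, we use the conditions
\begin{align}
\beta\eta&\ge M\log n,\label{eq:A}\\
J_k(\eta)&\ge M\,n\log(n\beta\eta+\Lambda/\beta^2).\label{eq:B}
\end{align}
Condition~\eqref{eq:A} is assumed throughout this section. Condition~\eqref{eq:B} is needed only for non-monotone rules.

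We abbreviate $J=J_k(\eta)$. The notation $O(\cdot)$ hides absolute constants. The notation $o(1)$ stands for a quantity bounded in modulus by a function of $\eps$ and $M$ \emph{alone} that tends to zero as $M\to\infty$ with $\eps$ fixed. In particular, \eqref{eq:A} gives $1/\eta=o(1)$ and $\log(n\eta)=o(\eta)$. We always take $M$ sufficiently large in terms of $\eps$.

\subsection{Upper bounds on the error rate}

For monotone rules we compare with the reflected process. A direct volume estimate for $\pi$ would lose a factor exponential in $n$. The following change of variables replaces that loss by a shift of order $\log n$ in the level.

\begin{lemma}[\bit{Equilibrium tail}]\label{lem:tail}
For a monotone rule, $u>0$, and $\ell=\log(n+1)/(2\eps)$,
\[
\pi(z_k\ge u+\ell)\le\exp\big(1-2(1-2\eps)J_k(u)\big).
\]
\end{lemma}
\begin{IEEEproof}
Define $g$ on $[0,\infty)$ by $g(0)=0$ and $g'=1-e^{-2\eps g-1/n}$, and set $\psi(s)=s-g(s)$. Both functions are strictly increasing and vanish at $0$. Using $g$ as the variable of integration,
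\[
\sup\psi=\int_0^\infty\frac{\dd g}{e^{2\eps g+1/n}-1}=-\frac{\log(1-e^{-1/n})}{2\eps}\le\ell .
\]
The differences $g(z_i)-g(z_j)$ and $\psi(z_i)-\psi(z_j)$ have the same sign and sum to $z_i-z_j$. Each $\Phi_{ij}$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Therefore $H_\eps(z)\ge H_\eps(g(z))+H_\eps(\psi(z))$. Integrating over the orthant and substituting $\psi(z)$ for $z$, we obtain
\[
\int e^{-2H_\eps(z)}e^{2H_\eps(g(z))}\prod_i\psi'(z_i)\,\dd z
\le\int e^{-2H_\eps(\psi(z))}\prod_i\psi'(z_i)\,\dd z\le\int e^{-2H_\eps(z)}\dd z .
\]
Since $\prod_i\psi'(z_i)=e^{-2\eps|g(z)|_1-1}$, it follows that $\int e^{2(1-2\eps)H(g(z))}\pi(\dd z)\le e$. If $z_k\ge u+\ell$, then $g(z_k)\ge u$, and so $H(g(z))\ge J_k(u)$. Markov's inequality completes the proof.
\end{IEEEproof}

\begin{lemma}[\bit{Upper bound for monotone rules}]\label{lem:upmono}
For a monotone rule, $\log(1/\ER_k)\ge(2-4\eps-o(1))J$.
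\end{lemma}
\begin{IEEEproof}
The process $\eps t\one-x(t)$ solves the equation of $Z$ without reflection, and starts below $Z$. By Lemma~\ref{lem:mono} it stays below $Z$. An error during $[j,j+1]$ thus forces $Z_k$ to reach $[\eta+\eps j,\infty)$ in that interval. Stationarity, Lemma~\ref{lem:hit} with $r=t=1$, Lemma~\ref{lem:tail}, and Lemma~\ref{lem:elem} give
\[
\ER_k\le16\sum_{j\ge0}\pi(z_k\ge\eta+\eps j-1)
\le16e\sum_{j\ge0}e^{-2(1-2\eps)(J_k(\eta-1-\ell)+\eps j)}.
\]
The sum over $j$ contributes a factor $O(1/\eps)$. Finally, $J_k(\eta-1-\ell)\ge(1-(1+\ell)/\eta)^2J=(1-o(1))J$.
\end{IEEEproof}

Non-monotone rules have no comparison principle, so we control the two terms of $H$ separately.

\begin{lemma}[\bit{Upper bound for general rules}]\label{lem:upgen}
For every rule, $\ER_k\le ne^{-2\eta}$. If~\eqref{eq:B} holds, then $\log(1/\ER_k)\ge(1-\eps-o(1))J$.
\end{lemma}
\begin{IEEEproof}
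The functions $\sum_ie^{-2x_i}$ and $\prod_i(1+e^{-2x_i})$ are annihilated by $\sum_i(\partial_i+\frac12\partial_i^2)$. The gradient of each is a positive scalar times $h(x)$, with $h(u)=-2e^{-2u}$ and $h(u)=-2/(1+e^{2u})$, respectively. Both choices of $h$ are increasing. By Lemma~\ref{lem:elem}, both functions of $x(t)$ are nonnegative supermartingales. The first gives $\ER_k\le ne^{-2\eta}$.

If $x_k(s)=-\eta$, then $|x(s)^-|_1+U(Y(s))\ge H(x(s)^-)\ge J$. With $t_*=\lceil4J\rceil$, an error therefore implies one of the following events:
\begin{itemize}
\item[(a)] $|x(s)^-|_1\ge J/2$ for some $s$;
\item[(b)] $Y_k(s)\ge s$ for some $s\ge t_*$, or $|Y(s)|_\infty\ge t_*$ for some $s\le t_*$;
\item[(c)] $Y$ visits $K=\{y:U(y)\ge J/2,\ |y|_\infty\le t_*\}$ by time $t_*$.
\end{itemize}
The second supermartingale starts at $2^n$ and dominates $e^{2|x^-|_1}$, so (a) has probability at most $2^ne^{-J}$. By Lemma~\ref{lem:exc}, (b) has probability at most
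\[
\sum_{j\ge t_*}2ne^{-j^2/(2j+2)}+4ne^{-t_*/2}=O(ne^{-J}).
\]

For (c), let $A$ be the ball of radius $r_0$ about $0$, and let $K_1$ and $K_2$ be the closed $r_0$- and $2r_0$-neighborhoods of $K$. A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $|\nabla U|^2\le2\Lambda U$. Hence $\sqrt U$ is $\sqrt{\Lambda/2}$-Lipschitz. It follows that $2U\le1$ on $A$ and $\sqrt U\ge\sqrt{J/2}-1$ on $K_2$. By Lemma~\ref{lem:hit}, there is an $a\in A$ such that
\begin{align*}
\prob_a(Y^V\text{ visits }K_1\text{ by time }t_*)
&\le\Big(1+\frac{3\sqrt{t_*}}{r_0}\Big)^2\frac{\nu(K_2)}{\nu(A)}\\
&\le e\Big(1+\frac{3\sqrt{t_*}}{r_0}\Big)^2\Big(\frac{\sqrt n\,t_*+2}{r_0}\Big)^ne^{-(1-o(1))J}.
\end{align*}
Since $t_*\le5n\eta$, condition~\eqref{eq:B} makes the prefactor $e^{o(J)}$. It does the same for the prefactors in (a) and (b). By Lemma~\ref{lem:start}, (c) has probability at most $e^{-(1-\eps-o(1))J}$.
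\end{IEEEproof}

\subsection{A lower bound on the error rate}

To produce an error, the noise must pull the group apart against its own attraction. We estimate the reversed motion instead, which the attraction assists. The argument combines three classical devices: time reversal for gradient systems~\cite{FW}, a bridge-like control~\cite{Sheu}, and a symmetric pair of shifts~\cite{Pfi}.

For $z\in[0,\eta]^n$ with $z_k=\eta$, and $\tau\in(0,1]$, define
\begin{equation}\label{eq:R}
R(z,\tau)=\frac{(1+\tau)^2|z|^2}{2\tau\eta}+2U\big((1+\tau)z\big).
\end{equation}
The inequality $u^2/(2\tau\eta)\ge2(u-\tau\eta)^+$ and Lemma~\ref{lem:elem} give $R(z,\tau)\ge2H(((1+\tau)z-\tau\eta)^+)\ge2J$.

\begin{lemma}[\bit{Lower bound from a test profile}]\label{lem:low}
Suppose that the rule is monotone or that~\eqref{eq:B} holds. For every $z$ as above and every $\tau\in[\eps,1]$,
\[
\log(1/\ER_k)\le(1+O(\eps)+o(1))\,R(z,\tau).
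\]
\end{lemma}
\begin{IEEEproof}
Write $R=R(z,\tau)$ and set
\[
t=(1-3\eps)\tau\eta,\qquad y=\frac{1+\tau+2\eps}{1-\eps}\,(z-\eps\eta)^+ .
\]
Then $y_k\ge\eta+t+2\eps\eta$ and $|y|_\infty\le2.2\eta$. By Lemma~\ref{lem:elem},
\begin{equation}\label{eq:cost}
\frac{(|y|+1)^2}{2t}+2U(y)\le(1+O(\eps)+o(1))R.
\end{equation}
Since $x_k(s)=s-Y_k(s)$, node $k$ errs whenever
\begin{equation}\label{eq:errevent}
Y_k(t)\ge\eta+t\quad\text{and}\quad\min_{s\le t}Y_k(s)>-3\eps\eta .
\end{equation}
For a monotone rule, let $S$ be the support of $y$ and let $r=1$. Otherwise let $S=V$ and $r=r_0$. Put $m=|S|$ and $\delta=\eps^2r^2/(8m)$, and let $A$ be the closed ball of radius $r$ about $0$ in $\real^S$. In both cases
\begin{equation}\label{eq:entropy}
m\log(1+t/\delta)=o(R).
\end{equation}
Indeed, in the monotone case $m\le|z|^2/(\eps\eta)^2\le R/(2\eps^2\eta)$, and the logarithm is $o(\eta)$. In the other case, \eqref{eq:entropy} follows from~\eqref{eq:B} and $R\ge2J$.

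\emph{Step 1: steering to the origin.} Start $Y^S$ at any $y'\in y+A$. Let $\mathbb Q$ be its law on $[0,t]$ with the additional drift $-Y^S(s)/D(s)$, where $D(s)=t+\delta-s$. Under $\mathbb Q$, the process $X=Y^S/D$ satisfies $\dd X_i=(-\partial_iU(Y^S)\dd s+\dd B_i)/D$ for $i\in S$, with $B$ a Wiener process. Since $Y^S\cdot\nabla U(Y^S)\ge0$,
\[
\expt_{\mathbb Q}|X(s)|^2\le\frac{|y'|^2}{t^2}+\frac{m}{D(s)} .
\]
The relative entropy of $\mathbb Q$ with respect to $\prob_{y'}$ is therefore
\[
\mathrm{KL}=\frac12\int_0^t\expt_{\mathbb Q}|X(s)|^2\dd s\le\frac{(|y|+1)^2}{2t}+\frac m2\log\Big(1+\frac t\delta\Big).
\]
Also $|y'|/t\le4\sqrt m/\eps$, so $\expt_{\mathbb Q}|Y^S(t)|^2\le16m\delta^2/\eps^2+m\delta\le\eps^2r^2$. Thus $\mathbb Q(Y^S(t)\notin A)\le\eps^2$.

Let $\Omega=\{\min_{s\le t}Y^S_k(s)>-\eps\eta\}$. Because $y'\ge-\one$, Lemma~\ref{lem:exc} gives $\mathbb Q(\Omega)=1-o(1)$. Hence $G=\Omega\cap\{Y^S(t)\in A\}$ satisfies $\mathbb Q(G)\ge1-\eps$. The entropy inequality $\mathbb Q(G)\log(1/\prob_{y'}(G))\le\mathrm{KL}+\log2$ and~\eqref{eq:entropy} show that $\prob_{y'}(G)\ge p$ for all $y'\in y+A$, where
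\[
\log\frac1p=\frac{(|y|+1)^2}{2t(1-\eps)}+o(R).
\]

\emph{Step 2: reversing time.} By Lemma~\ref{lem:elem},
\[
\tfrac12\big(e^{-2U(y+a)}+e^{-2U(y-a)}\big)\ge e^{-U(y+a)-U(y-a)}\ge e^{-2U(y)}e^{-2U(a)}.
\]
Integrating over the symmetric set $A$ gives $\nu(y+A)\ge e^{-2U(y)}\nu(A)$. The event $\Omega$ is invariant under time reversal on $[0,t]$, so
\[
\int_A\prob_a\big(\Omega,\ Y^S(t)\in y+A\big)\nu(\dd a)=\int_{y+A}\prob_{y'}(G)\,\nu(\dd y')\ge p\,e^{-2U(y)}\nu(A).
\]
In view of~\eqref{eq:cost}, some $a\in A$ satisfies
\begin{equation}\label{eq:pinned}
\prob_a\big(\Omega,\ Y^S_k(t)\ge y_k-1\big)\ge e^{-(1+O(\eps)+o(1))R}.
\end{equation}

\emph{Step 3: returning to the original process.} For a non-monotone rule, the event in~\eqref{eq:pinned} implies~\eqref{eq:errevent} for the process $\widetilde Y$ of Lemma~\ref{lem:start}, and that lemma proves the claim.

For a monotone rule, drive $Y$ and $Y^S$, started at $a$, by the same $B$. The event $G_0=\{\min_{j,\,s\le t}Y_j(s)\ge-\eps\eta\}$ has probability at least $1/2$ by Lemma~\ref{lem:exc}. On $G_0$, the first part of Lemma~\ref{lem:mono} gives $Y\ge Y^S-(\eps\eta+1)\one$ on $[0,t]$. Since $\eps\eta\ge2$, the event $G_0\cap\{Y^S_k(t)\ge y_k-1\}$ implies~\eqref{eq:errevent}. By the second part of Lemma~\ref{lem:mono}, its probability is at least half the right side of~\eqref{eq:pinned}.
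\end{IEEEproof}

\subsection{The speed-accuracy tradeoff}

\begin{theorem}[\bit{Energy law}]\label{thm:energy}
For every $\gamma>0$ there is a constant $M$, depending only on $\gamma$, with the following property. For every $n\ge2$, every $\beta>0$, every model~\eqref{eq:model} satisfying Assumptions~\ref{as:rule} and~\ref{as:persist}, every node $k$, and every threshold with $\beta\eta\ge M\log n$:
\begin{enumerate}
\item the expected decision time satisfies $(1-\gamma)\eta/\beta\le\ET_k\le(1+\gamma)\eta/\beta$;
\item if the rule is monotone, then
\[
(2-\gamma)\,J_k(\eta)\le\log\frac1{\ER_k}\le\Big(\frac{25}8+\gamma\Big)J_k(\eta);
\]
\item if the rule is arbitrary and~\eqref{eq:B} holds, then
\[
(1-\gamma)\,J_k(\eta)\le\log\frac1{\ER_k}\le\Big(\frac{25}8+\gamma\Big)J_k(\eta).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $T_k\le(1-\eps)\eta$, then $|Y_k|$ reaches $\eps\eta$ by time $\eta$. By Lemma~\ref{lem:exc}, this has probability at most $4ne^{-\eps^2\eta/2}=o(1)$. For $t\ge(1+\eps)\eta$, the same lemma gives
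\[
\prob(T_k>t)\le\prob(Y_k(t)>t-\eta)\le2ne^{-\eps^2t/8},
\]
and the integral of this bound over such $t$ is $o(1)$. Hence $|\ET_k/\eta-1|\le\eps+o(1)$.

The lower bounds on $\log(1/\ER_k)$ are Lemmas~\ref{lem:upmono} and~\ref{lem:upgen}. For the upper bounds, apply Lemma~\ref{lem:low} with $\tau=1/4$ and a minimizer $z\in[0,\eta]^n$ of~\eqref{eq:J}. Since $|z|^2\le\eta|z|_1$ and $U(5z/4)\le\frac{25}{16}U(z)$, we have $R(z,1/4)\le\frac{25}8J$. Choose first $\eps$ and then $M$ in terms of $\gamma$.
\end{IEEEproof}

\begin{remark}[\bit{Threshold design}]
For a monotone rule and a target error rate $\alpha$, solve $(2-\gamma)J_k(\eta)=\log(1/\alpha)$. If the solution satisfies~\eqref{eq:A}, then $\ER_k\le\alpha$. Since $J_k$ is convex with $J_k(0)=0$, every threshold that satisfies~\eqref{eq:A} and meets the target is at least $\eta(2-\gamma)/(25/8+\gamma)$.
\end{remark}

\begin{remark}[\bit{Relation to the node certainty index}]
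For the linear rule on a connected graph with Laplacian $L$, the certainty index of~\cite{SL,PSL} is $\mu_k=2/L^\dagger_{kk}$, where $L^\dagger$ is the pseudoinverse. For large $\eta$ the constraint $z\ge0$ is inactive, the minimizer solves $Lz=\beta(ne_k-\one)$, and $J_k(\eta)=n\beta\eta-n^2\beta^2/\mu_k$. The error energy thus extends the certainty index to nonlinear rules, although Theorem~\ref{thm:energy} does not resolve this additive term.
\end{remark}

\section{Effective Group Size: Flows and Cuts}\label{sec:size}

We now evaluate the effective group size. In all limits in this section, the network, the rule, and $\beta$ are fixed.

\subsection{Monotone influence}
For a monotone rule, define the \emph{capacity} $c_{ij}=\lim_{d\to\infty}\phi_{ij}(d)\in[0,\infty]$, and let $c(\partial S)=\sum_{i\in S,\,j\notin S}c_{ij}$.

\begin{definition}[\bit{Evidence flow}]
The evidence flow to node $k$ is
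\[
C_k=\min_{S\ni k}F(S),\qquad F(S)=|S|+\frac{c(\partial S)}\beta .
\]
\end{definition}

Suppose that every individual, including $k$, supplies at most one unit, and that link $\{i,j\}$ carries at most $c_{ij}/\beta$ units. By the max-flow min-cut theorem~\cite{FF}, $C_k\in[1,n]$ is the largest amount that can be delivered to $k$.

\begin{theorem}[\bit{Max-flow min-cut law}]\label{thm:flow}
For a monotone rule, the following hold as $\eta\to\infty$:
\begin{enumerate}
\item for every node $k$,
\[
C_k\le\liminf N_k(\eta)\le\limsup N_k(\eta)\le\min\Big\{\frac43C_k,\ n-\frac{(n-C_k)^2}n\Big\};
\]
\item node $k$ is asymptotically optimal if and only if $C_k=n$, that is, if and only if $c(\partial S)\ge\beta(n-|S|)$ for every $S\ni k$;
\item $\min_kN_k(\eta)\to\min_kC_k$, and $N_k(\eta)\to C_k$ at every node with $C_k=F(\{k\})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:energy}, $N_k(\eta)\sim\log(1/\ER_k)/(2\eta)$. Choose finite $c'_{ij}\ge0$, with $c'_{ij}<c_{ij}$ unless both are zero. Each $\Phi_{ij}(d)-c'_{ij}|d|$ is bounded below. For $z$ feasible in~\eqref{eq:J} and $0<u<\eta$, the set $S_u=\{i:z_i>u\}$ contains $k$. Hence, for a constant $b$ independent of $z$ and $\eta$,
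\[
H(z)\ge\int_0^\eta\big(|S_u|+c'(\partial S_u)\big)\dd u-b\ge\eta\min_{S\ni k}\big(|S|+c'(\partial S)\big)-b.
\]
Letting $c'\uparrow c$ gives $\liminf J_k(\eta)/\eta\ge C_k$. Theorem~\ref{thm:energy} now yields $\liminf N_k\ge C_k$.

For the upper bounds we apply Lemma~\ref{lem:low}, letting $\eta\to\infty$ and then $\eps\to0$. Let $S$ attain $C_k$, and write $m=|S|$ and $c=c(\partial S)<\infty$. Take $z=\eta$ on $S$ and $z=0$ elsewhere, and take $\tau=1/\kappa$ with $\kappa=\sqrt{1+4c/m}$. Since $\Phi_{ij}(d)\le c_{ij}|d|$,
\[
\frac{R}{2\eta}\le\frac{(1+\tau)^2m}{4\tau}+(1+\tau)c=\frac{m(1+\kappa)^2}4\le\frac{m(\kappa^2+3)}3=\frac43C_k .
\]
The last inequality is equivalent to $(\kappa-3)^2\ge0$. If $C_k=n$, we may choose $S=V$, and then $R/(2\eta)=n$. If $C_k<n$, take instead $\tau=1$, with $z=\eta$ on $S$ and $z=(1-\theta)\eta$ elsewhere, where $\theta=(n-C_k)/(n-m)\in(0,1]$. Then
\[
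\frac R{2\eta}\le m+(1-\theta)^2(n-m)+2\theta c=n-\frac{(n-C_k)^2}{n-m}.
\]
This proves the first statement, and the second follows from it.

For the third, let $S$ be any nonempty set with $F(S)<\infty$, and let $m=|S|$. Influence within $S$ cancels, so
\[
\sum_{i\in S}x_i(t)\le F(S)\,t-\sum_{i\in S}B_i(t).
\]
Take $t=(1-2\eps)\eta m/F(S)\le(1-2\eps)\eta$. If $\sum_{i\in S}B_i(t)\ge2m\eta$, then $x_j(t)<-\eta$ for some $j\in S$. If $\min_{i,\,s\le t}Y_i(s)\ge-\eps\eta$, then nobody reaches $+\eta$ by time $t$. Lemmas~\ref{lem:exc} and~\ref{lem:mono} therefore give, for large $\eta$,
\[
\sum_{j\in S}\ER_j\ge\frac12\,\prob\Big(\sum_{i\in S}B_i(t)\ge2m\eta\Big)=\exp\Big(-\frac{2F(S)\eta}{1-2\eps}+o(\eta)\Big).
\]
Thus $\limsup\min_{j\in S}N_j(\eta)\le F(S)$. Apply this to a nonempty set that minimizes $F$, and to $S=\{k\}$, and combine it with the first statement.
\end{IEEEproof}

For the linear rule, every link has infinite capacity, so connectivity suffices for optimality, in agreement with~\cite{SL}. In general, optimality at $k$ requires $\sum_jc_{kj}\ge\beta(n-1)$. The total influence that an individual can receive must therefore grow in proportion to the size of the group.

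\subsection{Accuracy and stubbornness}
Call individual $k$ \emph{stubborn} if her evidence is held at a constant value while all others obey~\eqref{eq:model}. Without a stubborn individual, $\sum_ix_i(t)$ grows at rate $n\beta$. The proof below uses a minimum-norm flow, as in~\cite{Fuj}. For related deterministic results on total variation consensus, see~\cite{BBJ}.

\begin{theorem}[\bit{Duality between accuracy and stubbornness}]\label{thm:stubborn}
For a monotone rule with individual $k$ stubborn, $x(t)/t$ converges in mean square to a deterministic vector $v\ge0$ with
\[
\sum_iv_i=\beta\,(n-C_k).
\]
Consequently, node $k$ is asymptotically optimal in~\eqref{eq:model} if and only if making her stubborn yields $x(t)/t\to0$.
\end{theorem}
\begin{IEEEproof}
For a real antisymmetric array $f$ with $|f_{ij}|\le c_{ij}$, set $v_k=0$ and $v_i=1+\sum_jf_{ij}$ for $i\ne k$. These vectors form a closed polyhedron, so we can choose $f$ to minimize $|v|^2$. Increasing $f_{ij}$ changes $|v|^2$ at rate $2(v_i-v_j)$. Hence
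\begin{equation}\label{eq:slack}
v_i<v_j\quad\Longrightarrow\quad f_{ij}=c_{ij}<\infty .
\end{equation}
If $S_-=\{i:v_i<0\}$ were nonempty, \eqref{eq:slack} would give $\sum_{i\in S_-}v_i=|S_-|+c(\partial S_-)>0$, a contradiction. Thus $v\ge0$. For every $S\ni k$,
\[
\sum_iv_i\ge\sum_{i\notin S}v_i\ge n-F(S),
\]
and by~\eqref{eq:slack} both inequalities are equalities for $S=\{i:v_i=0\}$. Therefore $\sum_iv_i=n-C_k$.

It remains to prove convergence. Let $X(t)=x(t)-tv-x_k\one$, so that $X_k=0$. By It\^o's formula, the drift of $|X|^2$ is
\[
n-1-2\sum_{\{i,j\}}d\,\big(\phi_{ij}(d+b)-f_{ij}\big),\qquad d=X_j-X_i,\quad b=t(v_j-v_i),
\]
where each pair is ordered so that $v_j\ge v_i$. If $d<0$ and $b>0$, the summand is nonnegative by~\eqref{eq:slack}. In every other case, monotonicity shows that it is at least $|d|(\phi_{ij}(|d|)-|f_{ij}|)$.

Since $\phi_{ij}(|d|)\to c_{ij}\ge|f_{ij}|$, for each $\theta>0$ the summand is at least $-\theta|d|$ minus a constant independent of $d$ and $t$. Thus $\sigma(t)=\expt|X(t)|^2$ satisfies $\sigma'\le K_\theta+2n^2\theta\sqrt\sigma$ for some constant $K_\theta$. It follows that $\limsup\sqrt{\sigma(t)}/t\le n^2\theta$, and $\theta$ is arbitrary. The last assertion follows from Theorem~\ref{thm:flow}.
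\end{IEEEproof}

Within this class of rules, a designer cannot give an individual the accuracy of the whole group without also giving her the power to stall it.

\subsection{Bounded confidence}
Under bounded confidence with range $\rho>0$, a link can be broken with the finite work $q_{ij}=\Phi_{ij}(\rho)$. Let $q(\partial S)=\sum_{i\in S,\,j\notin S}q_{ij}$.

\begin{proposition}[\bit{Loss of the collective advantage}]\label{prop:bc}
For a bounded confidence rule and every node $k$:
\begin{enumerate}
\item $N_k(\eta)\to1$ as $\eta\to\infty$;
\item for $\eta\ge n\rho$,
\[
\Big(1-\frac{n\rho}\eta\Big)Q_k\le J_k(\eta)\le Q_k,\qquad Q_k=\min_{S\ni k}\big(\beta\eta|S|+q(\partial S)\big).
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The bound $\ER_k\le ne^{-2\eta}$ and Theorem~\ref{thm:energy} give $\liminf N_k\ge1$. Condition~\eqref{eq:B} holds for large $\eta$, and $R(\eta e_k,1)\le2\eta+2\sum_jq_{kj}$. Lemma~\ref{lem:low} then gives $\limsup N_k\le1$.

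Testing~\eqref{eq:J} with $\eta$ times the indicator of $S$ gives $J_k\le Q_k$. Conversely, list the entries of a minimizer $z\in[0,\eta]^n$ in decreasing order. Let $S$ consist of the nodes before the first gap of size at least $\rho$, with $S=V$ if there is no such gap. Then $k\in S$, $z_i\ge\eta-n\rho$ on $S$, and $U(z)\ge q(\partial S)$. This gives the lower bound.
\end{IEEEproof}

\section{Illustrations}\label{sec:ill}

\emph{A central individual can be the least accurate.} Take two cliques of size $m\ge4$ and a broker linked to one member of each, so that $n=2m+1$. Put $\phi(d)=\beta\tanh(d/\beta)$ on every link. For small disagreements this is the unweighted Laplacian flow.

The quantity $2/\mu_k=L^\dagger_{kk}$ is the energy of the electrical flow that sends $1/n$ from each node to $k$. For the broker it equals $(2m^2+2(m-1))/n^2$. For any other node it is at least $(m^2+(m+1)^2+2(m-1))/n^2$. The broker therefore has the largest certainty index, and is the representative that the linear theory would select.

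However, the broker has $C_k=F(\{k\})=3$. A clique member has $C_k\ge m$, because every other member of her clique either lies in $S$ or is joined to her by a cut link. By Theorem~\ref{thm:flow}, the effective group size of the broker tends to $3$, while that of everyone else is asymptotically at least $m$.

\emph{Caution shrinks the group.} Take a complete graph with a common bounded confidence rule and $q_{ij}=q$. The function $s\mapsto\beta\eta s+qs(n-s)$ is concave, so its minimum on $[1,n]$ is at an endpoint. If $\eta\ge2n\rho$ and conditions~\eqref{eq:A} and~\eqref{eq:B} hold, then Theorem~\ref{thm:energy} and Proposition~\ref{prop:bc} show that $N_k(\eta)$ is within an absolute factor of
\[
\min\Big\{n,\ 1+\frac{(n-1)q}{\beta\eta}\Big\}.
\]
In this range of parameters, the effective group size is of order $n$ while $\beta\eta\le q$, and of order one once $\beta\eta\ge nq$.

\section{Conclusions and Future Directions}\label{sec:concl}

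For identical individuals under Assumptions~\ref{as:rule} and~\ref{as:persist}, and for sufficiently large thresholds, we showed that a single static energy determines the speed-accuracy tradeoff at every node up to an absolute factor. On a fixed network, monotone influence leads to a max-flow min-cut law, an exact criterion for asymptotic optimality, and a duality between accuracy and stubbornness. Bounded confidence leaves no leading order advantage in the limit of large thresholds.

Several questions remain. First, the constant $2$ in Theorem~\ref{thm:energy} is attained by an uncoupled group, but we have not determined whether $25/8$, $4/3$, or the lower constant for non-monotone rules can be improved. Second, our estimates do not cover thresholds with $\beta\eta$ of order $\log n$ or smaller. Third, the proofs use reciprocity and equal drift rates, so directed influence and leader-follower groups require further ideas.

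\begin{thebibliography}{99}
\bibitem{SL} V.~Srivastava and N.~E. Leonard, ``Collective decision-making in ideal networks: The speed-accuracy tradeoff,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, pp.~121--132, 2014. arXiv:1402.3634.
\bibitem{PSL} I.~Poulakakis, L.~Scardovi, and N.~E. Leonard, ``Node classification in networks of stochastic evidence accumulators,'' arXiv:1210.4235, 2012.
\bibitem{HK} R.~Hegselmann and U.~Krause, ``Opinion dynamics and bounded confidence: Models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol.~5, no.~3, 2002.
\bibitem{BMMW} P.~Braca, S.~Marano, V.~Matta, and P.~Willett, ``Asymptotic optimality of running consensus in testing binary hypotheses,'' \emph{IEEE Trans. Signal Process.}, vol.~58, pp.~814--825, 2010.
\bibitem{SK} A.~K. Sahu and S.~Kar, ``Distributed sequential detection for Gaussian shift-in-mean hypothesis testing,'' arXiv:1411.7716, 2014.
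\bibitem{LW} S.~Li and X.~Wang, ``Order-2 asymptotic optimality of the fully distributed sequential hypothesis test,'' arXiv:1606.04203, 2016.
\bibitem{CSMS} M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.
\bibitem{ZC} S.~Zhu and B.~Chen, ``Distributed detection in ad hoc networks through quantized consensus,'' arXiv:1612.01904, 2016.
\bibitem{Baj} D.~Bajovi\'c, ``Inaccuracy rates for distributed inference over random networks with applications to social learning,'' arXiv:2208.05236, 2022.
\bibitem{BBJ} W.~Ben-Ameur, P.~Bianchi, and J.~Jakubowicz, ``Robust distributed consensus using total variation,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~1550--1564, 2016.
\bibitem{MP} A.~Magazinov and R.~Peled, ``Concentration inequalities for log-concave distributions with applications to random surface fluctuations,'' arXiv:2006.05393, 2020.
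\bibitem{Vel} Y.~Velenik, ``Wetting of gradient fields: Pathwise estimates,'' arXiv:0706.1632, 2007.
\bibitem{Bog} R.~Bogacz, E.~Brown, J.~Moehlis, P.~Holmes, and J.~D. Cohen, ``The physics of optimal decision making: A formal analysis of models of performance in two-alternative forced-choice tasks,'' \emph{Psychol. Rev.}, vol.~113, pp.~700--765, 2006.
\bibitem{Tan} H.~Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Math. J.}, vol.~9, pp.~163--177, 1979.
\bibitem{FOT} M.~Fukushima, Y.~Oshima, and M.~Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd~ed. De Gruyter, 2011.
\bibitem{ATW} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang, ``Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below,'' \emph{Bull. Sci. Math.}, vol.~130, pp.~223--233, 2006.
\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38, pp.~1466--1474, 1967.
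\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.
\bibitem{Sheu} S.-J. Sheu, ``Some estimates of the transition density of a nondegenerate diffusion Markov process,'' \emph{Ann. Probab.}, vol.~19, pp.~538--561, 1991.
\bibitem{Pfi} C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' \emph{Commun. Math. Phys.}, vol.~79, pp.~181--188, 1981.
\bibitem{FF} L.~R. Ford and D.~R. Fulkerson, ``Maximal flow through a network,'' \emph{Canad. J. Math.}, vol.~8, pp.~399--404, 1956.
\bibitem{Fuj} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, pp.~186--196, 1980.
\end{thebibliography}

\end{document}
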